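\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Fop}{\mathcal{F}_{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An elementary proof of the volume inequality for quantum Fisher
information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a strictly positive density matrix, let $A_1,\dots,A_N$ be
complex self-adjoint matrices and let $f$ be a positive, normalized,
symmetric operator monotone function. Gibilisco, Imparato and Isola
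conjectured the inequality
\[
\det\{\Cov_\rho(A_h,A_j)\}\ \ge\
\det\Big\{\frac{f(0)}2\langle i[\rho,A_h],i[\rho,A_j]\rangle_{\rho,f}\Big\},
\]
together with its equality case and a monotonicity property in $f$, and
treated three real matrices. The general case was settled soon afterwards,
by arguments that draw on the theory of operator monotone functions.

We prove all three statements, for every $N$, without that theory and
without convexity. When the eigenvalues of $\rho$ are put in decreasing
order, the quadratic form on the right is obtained from the variance by
deleting some terms and multiplying the others by numbers in $[0,1]$. Apart
from positivity and symmetry, the only property of $f$ that we use is
$f(0)\le f(t)$.

\smallskip

\noindent 2020 {\sl Mathematics Subject Classification.} Primary 62B10,
94A17; Secondary 15A45.

\noindent {\sl Key words and phrases.} Generalized variance, dynamical
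uncertainty principle, quantum Fisher information, metric adjusted skew
information.
\end{abstract}

\section{Introduction}

A positive semidefinite symmetric bilinear form $b$ on a real vector space
assigns to vectors $v_1,\dots,v_N$ the volume
$\Vol^b(v_1,\dots,v_N):=\sqrt{\det\{b(v_h,v_j)\}}$. When the vectors are
quantum observables and $b$ is the covariance in a state $\rho$, a lower
bound for this volume is an uncertainty principle. The classical example is
Robertson's inequality \cite{Robertson}
\begin{equation}\label{rob}
\Vol^{\Cov}_\rho(A_1,\dots,A_N)^2\ \ge\
\det\Big\{-\frac i2\Tr(\rho[A_h,A_j])\Big\},
\end{equation}
whose right side vanishes for odd $N$.

In \cite{GIIvol} Gibilisco, Imparato and Isola proposed a bound that is
informative for both parities. For a faithful state $\rho$, and for the
quantum Fisher information given by a normalized symmetric operator monotone
function $f$, it reads
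\begin{equation}\label{dup}
\Vol^{\Cov}_\rho(A_1,\dots,A_N)\ \ge\
\Big(\frac{f(0)}2\Big)^{N/2}\Vol^f_\rho(i[\rho,A_1],\dots,i[\rho,A_N]).
\end{equation}
They also conjectured when equality holds and how the right side varies with
$f$. Their main result establishes the three conjectures for $N=3$ in the
real case. The cases $N=1,2$ were known from the work of Luo, Q.~Zhang and
Z.~Zhang; Kosaki; Yanagi, Furuichi and Kuriyama; Hansen; and Gibilisco,
Imparato and Isola (see \cite{Hansen,GII2} and the references in
\cite{GIIvol}).

The general case is due to Andai \cite{Andai} and to Gibilisco, Imparato and
Isola \cite{GIIrob}. The proof in \cite{GIIrob} expands the two
determinants, whereas Andai compares the two Gram matrices as quadratic
forms. The second approach reduces the problem to a single observable. It
was brought into a short form by Gibilisco, Hiai and Petz \cite{GHP} and by
Audenaert, Cai and Hansen \cite{ACH}.

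After this reduction, all the difficulty lies in the inequality for one
observable and in its strictness. Andai uses the theorem of \cite{GII2} that
a certain transform $\tilde f$ of $f$ is again a positive operator monotone
function. In \cite{ACH} the inequality is quoted from \cite{Hansen}, where
it follows from the convexity of the skew information in the state. The
simplest complete proof we know, and the closest to ours, is in \cite{GHP}.
There the required scalar estimate can be obtained without the theorem on
$\tilde f$, from the concavity of operator monotone functions, by examining
the tangent lines of $f$ and its slope at infinity \cite[Lemma~4]{GHP}. A
second argument, which again invokes concavity, gives the equality case
\cite[Theorem~3]{GHP}.

The purpose of this note is to dispense with both of these arguments. We
order the eigenvalues of $\rho$, so that $f$ is evaluated only on $(0,1]$,
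and we leave the variance unsymmetrized. The inequality for one observable
then holds term by term, because
\[
f(0)\le f(t)\quad\text{and}\quad(1-t)^2\le1\qquad(0<t\le1).
\]
It is strict because the terms of the variance on and below the diagonal are
never used. No result about operator monotone functions is needed, and the
proof applies unchanged to every positive, symmetric, nondecreasing $f$. The
simplification concerns this step: the passage from one observable to $N$
observables is that of \cite{Andai,GHP,ACH}, and we include it with its
proof.

Section~\ref{prel} gives the definitions and Section~\ref{stat} states the
theorem. The proof occupies Sections~\ref{length} and~\ref{volume}.
Section~\ref{robertson}, which is not needed for the proof, shows that the
same computation gives a bound implying both \eqref{rob} and \eqref{dup}.

\section{Operator monotone functions, covariance and quantum Fisher
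information}\label{prel}

We write $M_{n,sa}$ for the real vector space of complex self-adjoint
$n\times n$ matrices. Throughout, $\rho$ is a faithful state, that is,
$\rho>0$ and $\Tr\rho=1$. Matrix entries always refer to an orthonormal
basis in which
\begin{equation}\label{order}
\rho=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad
\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n>0.
\end{equation}

\begin{definition}
A function $f:(0,\infty)\to(0,\infty)$ belongs to $\Fop$ if it is normalized,
$f(1)=1$; symmetric, $f(t)=tf(1/t)$; and operator monotone, meaning that
$0<X\le Y$ implies $f(X)\le f(Y)$ for matrices of every size.
\end{definition}

Matrices of size one show that $f$ is nondecreasing. Thus
$f(0):=\lim_{t\to0}f(t)$ exists and
\begin{equation}\label{inf}
0\le f(0)\le f(t)\qquad(t>0).
\end{equation}
The symmetry of $f$ says that $m_f(x,y):=xf(y/x)$ is symmetric in $x$ and
$y$.

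\begin{definition}
Let $L_\rho$ and $R_\rho$ denote left and right multiplication by $\rho$.
The quantum Fisher information associated with $f$ {\rm\cite{Petz}} is the
real scalar product on $M_{n,sa}$ given by
\begin{equation}\label{qfi}
\langle X,Y\rangle_{\rho,f}:=\Tr\big(X\,m_f(L_\rho,R_\rho)^{-1}(Y)\big)
=\sum_{k,l}\frac{\overline{X_{kl}}\,Y_{kl}}{m_f(\lambda_k,\lambda_l)}.
\end{equation}
\end{definition}

The two expressions agree because $L_\rho$ and $R_\rho$ multiply the $(k,l)$
entry of a matrix by $\lambda_k$ and $\lambda_l$, respectively.

\begin{definition}
For $A,B\in M_{n,sa}$ put $A_0:=A-\Tr(\rho A)I$ and
\begin{align*}
\Cov_\rho(A,B)&:=\operatorname{Re}\Tr(\rho A_0B_0),
&\Var_\rho(A)&:=\Cov_\rho(A,A),\\
\Corr^f_\rho(A,B)&:=\frac{f(0)}2\langle i[\rho,A],i[\rho,B]\rangle_{\rho,f},
&I^f_\rho(A)&:=\Corr^f_\rho(A,A).
\end{align*}
\end{definition}

The quantity $I^f_\rho$ is Hansen's metric adjusted skew information
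\cite{Hansen}. The volumes determined by $\Cov_\rho$ and by
$\langle\cdot,\cdot\rangle_{\rho,f}$ are denoted by $\Vol^{\Cov}_\rho$ and
$\Vol^f_\rho$.

\section{The $N$-volume theorem}\label{stat}

For $f\in\Fop$ and $t>0$ set
\begin{equation}\label{theta}
\theta_f(t):=(1-t)^2\,\frac{f(0)}{f(t)},\qquad
\tilde f(t):=\frac{1+t-\theta_f(t)}2 .
\end{equation}
The function $\tilde f$ is the transform used in \cite{GII2,GIIvol}. We need
it only to state part (iii) below in its original form.

\begin{theorem}\label{main}
Let $\rho$ be a faithful state, $N\ge1$ and $A_1,\dots,A_N\in M_{n,sa}$. For
$f\in\Fop$ put
\[
V(f):=\Big(\frac{f(0)}2\Big)^{N/2}\Vol^f_\rho(i[\rho,A_1],\dots,i[\rho,A_N]).
\]
Then, for all $f,g\in\Fop$:
\begin{itemize}
\item[\rm(i)] $\Vol^{\Cov}_\rho(A_1,\dots,A_N)\ge V(f)$;
\item[\rm(ii)] equality holds in {\rm(i)} if and only if
$(A_1)_0,\dots,(A_N)_0$ are linearly dependent;
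\item[\rm(iii)] if $\tilde f\le\tilde g$, then $V(f)\ge V(g)$.
\end{itemize}
\end{theorem}

\begin{remark}
These statements are Conjectures 4.1--4.3 of \cite{GIIvol}, with $f(0)=0$
also allowed. For $N=3$ they contain the main result of that paper, as well
as its volume inequalities for special complex triples. (In the proposition
on real matrices in \cite[Section~7]{GIIvol}, ``independent'' is a misprint
for ``dependent'', as its proof shows.) For self-adjoint matrices, linear
dependence over $\mathbb R$ and over $\mathbb C$ are equivalent.
\end{remark}

\section{The length inequality}\label{length}

We begin with $N=1$. The statement is known \cite{Hansen,GII2}, and it is
here that our proof differs from the earlier ones.

\begin{proposition}\label{one}
Let $\rho$ be a faithful state, $f,g\in\Fop$ and $A\in M_{n,sa}$. Then
\[
0\le I^f_\rho(A)\le\Var_\rho(A),
\]
and the second inequality is strict if $A_0\ne0$. If $\tilde f\le\tilde g$,
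then $I^f_\rho(A)\ge I^g_\rho(A)$.
\end{proposition}

\begin{proof}
Let $a_{kl}$ be the entries of $A_0$. Those of $i[\rho,A]=i[\rho,A_0]$ are
$i(\lambda_k-\lambda_l)a_{kl}$. When this matrix is substituted for $X$ and
$Y$ in \eqref{qfi}, the diagonal terms vanish and the terms $(k,l)$ and
$(l,k)$ are equal. Hence
\begin{equation}\label{skew}
I^f_\rho(A)
=f(0)\sum_{k<l}\frac{(\lambda_k-\lambda_l)^2}
{\lambda_kf(\lambda_l/\lambda_k)}\,|a_{kl}|^2
=\sum_{k<l}\theta_f\Big(\frac{\lambda_l}{\lambda_k}\Big)\,
\lambda_k|a_{kl}|^2,
\end{equation}
while
\begin{equation}\label{var}
\Var_\rho(A)=\Tr(\rho A_0^2)=\sum_{k,l}\lambda_k|a_{kl}|^2 .
\end{equation}
For $k<l$ the ratio $t=\lambda_l/\lambda_k$ lies in $(0,1]$, so both factors
$(1-t)^2$ and $f(0)/f(t)$ of $\theta_f(t)$ lie in $[0,1]$. Therefore
$I^f_\rho(A)\ge0$ and
\[
\Var_\rho(A)-I^f_\rho(A)\ \ge\ \sum_{k\ge l}\lambda_k|a_{kl}|^2\ \ge\ 0 .
\]
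The last sum is positive if $A_0\neq0$, since a nonzero self-adjoint matrix
has a nonzero entry on or below the diagonal. Finally, $\tilde f\le\tilde g$
means $\theta_f\ge\theta_g$, and then \eqref{skew} gives
$I^f_\rho(A)\ge I^g_\rho(A)$.
\end{proof}

\begin{remark}
The first equality in \eqref{skew} is a standard formula; see, for instance,
\cite[(2.31)]{Kimura}. Gibilisco, Hiai and Petz already note that their
scalar estimates are immediate for $t\le1$, and they use concavity for
$t>1$. With the ordering \eqref{order} the range $t>1$ does not occur.
\end{remark}

\section{The volume inequality}\label{volume}

Following \cite{Andai,GHP,ACH}, we pass from lengths to volumes by a
textbook property of the determinant (compare \cite[Lemma~2]{GHP}).

\begin{lemma}\label{det}
Let $G,H$ be real symmetric $N\times N$ matrices with $0\le H\le G$. Then
$0\le\det H\le\det G$, and $\det H<\det G$ if $G-H$ is positive definite.
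\end{lemma}

\begin{proof}
If $G$ is singular, then neither $H$ nor $G-H$ is positive definite, and
$\det H=\det G=0$. Otherwise $\det H/\det G$ is the product of the
eigenvalues of $G^{-1/2}HG^{-1/2}$. These lie in $[0,1]$, and in $[0,1)$ if
$G-H$ is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $G:=\{\Cov_\rho(A_h,A_j)\}$ and $H_f:=\{\Corr^f_\rho(A_h,A_j)\}$. The
two sides of (i) are $\sqrt{\det G}$ and $\sqrt{\det H_f}$. For
$x\in\mathbb R^N$ and $A:=\sum_hx_hA_h$ we have
\[
x^{T}Gx=\Var_\rho(A),\qquad x^{T}H_fx=I^f_\rho(A),\qquad
A_0=\sum_hx_h(A_h)_0 .
\]
By Proposition~\ref{one}, $0\le H_f\le G$, and $0\le H_g\le H_f$ when
$\tilde f\le\tilde g$. So Lemma~\ref{det} gives (i) and (iii).

If the $(A_h)_0$ are linearly independent, then $A_0\ne0$ for every
$x\ne0$. By Proposition~\ref{one}, $G-H_f$ is then positive definite, so (i)
is strict. If they are dependent, then $A_0=0$ for some $x\ne0$, so $G$ is
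singular and both sides of (i) vanish. This proves (ii).
\end{proof}

\begin{remark}
We have used only the positivity of $f$, its symmetry and \eqref{inf}.
Theorem~\ref{main} therefore holds for all nondecreasing functions
$f,g:(0,\infty)\to(0,\infty)$ that are symmetric, with \eqref{qfi} as the
definition of the scalar product. An example is $f(t)=\max\{1,t\}$. This
function is not concave, and it violates at every $t>0$ the bound
$f(t)\ge f(0)(1+t)$ through which the proof of \cite[Lemma~4]{GHP} passes.
\end{remark}

\section{Relation with Robertson's inequality}\label{robertson}

The bounds \eqref{rob} and \eqref{dup} are compared in
\cite[Section~6]{GIIrob}, and a refinement of \eqref{rob} involving skew
information is given in \cite{YuOh}. Here we observe that replacing
$\theta_f(t)$ by $1-t$ in \eqref{skew} yields a single bound that implies
both. For $A,B\in M_{n,sa}$, with $a_{kl}$ and $b_{kl}$ the entries of $A_0$
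and $B_0$, set
\[
Z_\rho(A,B):=\sum_{k<l}(\lambda_k-\lambda_l)\,a_{kl}\overline{b_{kl}} .
\]

\begin{proposition}
Under the hypotheses of Theorem~\ref{main}, the matrices
$S:=\{\operatorname{Re}Z_\rho(A_h,A_j)\}$ and
$T:=\{-\frac i2\Tr(\rho[A_h,A_j])\}$ satisfy
\[
\det\{\Cov_\rho(A_h,A_j)\}\ \ge\ \det S\ \ge\ \max\{V(f)^2,\ \det T\}.
\]
\end{proposition}

\begin{proof}
Since $\theta_f(t)\le1-t\le1$ on $(0,1]$, formulas \eqref{skew} and
\eqref{var} give $I^f_\rho(A)\le Z_\rho(A,A)\le\Var_\rho(A)$. Thus
$0\le H_f\le S\le G$, and Lemma~\ref{det} gives $V(f)^2\le\det S\le\det G$.
Next,
\[
\Tr(\rho[A,B])=\sum_{k,l}(\lambda_k-\lambda_l)\,a_{kl}\overline{b_{kl}}
=2i\operatorname{Im}Z_\rho(A,B),
\]
so $S+iT=\{Z_\rho(A_h,A_j)\}$. By \eqref{order} this is a Gram matrix with
nonnegative weights. Both it and its complex conjugate are therefore
positive semidefinite, that is, $-S\le iT\le S$. For $\varepsilon>0$ the
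eigenvalues of the Hermitian matrix
$(S+\varepsilon I)^{-1/2}\,iT\,(S+\varepsilon I)^{-1/2}$ thus lie in
$[-1,1]$, whence $|\det T|\le\det(S+\varepsilon I)$. Now let
$\varepsilon\to0$.
\end{proof}

\end{document}
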